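# The Radius Price of Robust Fairness: A Sharp Threshold for Learners with an Adversarial Training Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training protects some classes much better than others, and the usual remedies retrain with modified weights or perturbation margins. We determine what such remedies can achieve when an oracle solves each training run exactly and the final classifier must be deterministic. For every attack norm on $\mathbb R^d$, the answer is governed by one concentration constant $\kappa$. It has order $\log d$ for $\ell_\infty$ and order $\sqrt d$ for $\ell_2$, and these are the two extremes.

Fix the number of classes and an accuracy $\delta$. Assume bounded data and a model class whose losses have finite VC dimension. We give a learner with polynomial sample and oracle cost that meets, at radius $\epsilon$ and up to $\delta$, any class-wise standard and robust error targets that one model meets at radius of order $\kappa\epsilon$. This order is optimal. Against a benchmark at radius $o(\kappa\epsilon)$, no learner of polynomial cost can guarantee a factor better than 2 in worst-class robust error, whatever nonnegative weights and margins it uses. (The hard class contains a model that can abstain.) If all balls of radius of order $\kappa\epsilon$ have small mass, no radius is lost, and class reweighting followed by a partition of the input space is optimal up to $\delta$. For $\ell_p$ attacks, our learners run in polynomial time outside the oracle.

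## 1 Introduction

Xu et al. (2021) showed that adversarial training (Madry et al., 2018) can leave very different standard and robust errors on the classes of a balanced dataset. Their remedy, Fair Robust Learning (FRL), constrains the class-wise errors and passes to a game between a model and Lagrange multipliers. It then retrains repeatedly, changing class weights (*Reweight*) or class perturbation radii (*Remargin*). They observed that reweighting alone does not equalize robustness. Many later methods follow the same design.

This raises a basic question. *Suppose that every run of adversarial training were solved perfectly. Could we then be as fair and as robust as the best model in our class?*

The difficulty is that a solution of the game is a random mixture of models. An attacker who repeats a query can wait for a weak member of the mixture, so we want one deterministic classifier. A majority vote at most doubles each class-wise robust error, and Ahmadi et al. (2023) obtain a factor-2 guarantee in this way. Without an attacker, one can do better by cutting the input space into small pieces and using a different model on each. With an attacker, every cut is a new place to attack.

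We show that the factor 2 can be exchanged for a factor in the attack radius, and we determine that factor for every norm. It is the constant $\kappa$ of Section 2. The statements below are for bounded data, losses of finite VC dimension, and a fixed number of classes and accuracy. The theorems give the dependence on these parameters.

- **When reweighting is enough.** If all balls of radius of order $\kappa\epsilon$ have small mass, every mixture can be replaced by a deterministic classifier with nearly the same class-wise standard, boundary and robust errors. The scale $\kappa\epsilon$ is optimal (Theorem 1).
- **When reweighting and remargining both fail.** In the worst case, polynomially many samples and training queries with nonnegative weights cannot beat the factor 2. This holds even if the benchmark model, which may abstain, is attacked at a radius of order $\kappa\epsilon$ (Theorem 2).
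- **A matching learner.** For arbitrary class distributions, a radius factor $O(\kappa)$ suffices to meet all class-wise targets at once (Theorem 3).

## 2 Preliminary Studies

Suppose that two classes are the same point mass. A coin flip between the two constant classifiers has error $1/2$ on each class, while every deterministic classifier fails completely on one. For standard errors, atoms are the only obstruction of this kind (Dvoretzky et al., 1951).

Now let both classes be $\mathcal N(0,\sigma^2I)$, with an $\ell_2$ attack of radius $\epsilon=3\sigma$. The coin flip still has errors $1/2$. A deterministic classifier withholds some label from at least half of the mass. By Gaussian isoperimetry, its robust error on that class exceeds $0.99$. Thus a cloud of diameter about $\epsilon\sqrt d$ can behave like one atom. The next definition measures how large such a cloud can be.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with $d\ge2$. Write $B(x,\rho)$ for a closed ball and $A^u=\{x:\operatorname{dist}(x,A)\le u\}$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

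**Definition.** A probability measure $\lambda$ is *concentrated* if $\lambda(A^u)\ge1-e^{-u}$ for all $u\ge0$ and all Borel sets with $\lambda(A)\ge1/2$. Let $\kappa$ be the infimum of the radii $\rho$ such that every concentrated measure gives mass at least $1/2$ to some ball of radius $\rho$.

**Proposition 1.** *Every norm satisfies $c\log d\le\kappa\le C\sqrt d$. For the $\ell_p$ norm, up to absolute constants,*
$$\kappa\asymp\kappa_p:=\begin{cases}\sqrt d,&1\le p\le2,\\ \min(p,\log d)\,d^{1/p},&2<p\le\infty.\end{cases}$$

The proof uses classical tools and is in Appendix A.1.

## 3 Theoretical Analysis

**Notation.** There are $k\ge2$ classes, with distributions $\mu_1,\dots,\mu_k$ supported in $B(0,D\epsilon)$, where $\epsilon>0$ and $D\ge2$. A classifier is a Borel map $f:\mathbb R^d\to[k]\cup\{\bot\}$. The abstention $\bot$ always counts as an error. Put
$$\ell_\rho(f;x,i)=\mathbf 1\{f(x')\ne i\text{ for some }x'\in B(x,\rho)\},\qquad \mathcal R_\rho(f,i)=\int\ell_\rho(f;x,i)\,d\mu_i(x).$$
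The standard, robust and boundary errors are $\mathcal R_0$, $\mathcal R_\epsilon$ and $\mathcal R_\epsilon-\mathcal R_0$. A *mixture* $\pi$ is a finitely supported distribution over classifiers, and $\mathcal R_\rho(\pi,i)=\mathbb E_{h\sim\pi}\mathcal R_\rho(h,i)$.

Let $\mathcal H$ be a model class. We assume that for each $i$ and each $\rho\in\{0,\epsilon\}$, the class $\{\ell_\rho(h;\cdot,i):h\in\mathcal H\}$ has VC dimension at most $V$. Measures are completed, and the usual measurability conventions of VC theory apply.

An *adversarial training oracle* receives a finite list of items $(x,y,\rho,w)$ with $y\in[k]$ and $\rho,w\ge0$. It returns a model $h\in\mathcal H$ that minimizes $\sum w\,\ell_\rho(h;x,y)$, together with its losses on the items. Each item has its own weight and margin, and its point need not be a sample. A learner accesses $\mathcal H$ only through this oracle, and it may output any deterministic classifier. Its *cost* is the number of samples plus the total number of items submitted.

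Given targets $a_i,b_i\in[0,1]$, define the largest violation of a classifier or mixture by
$$W_\rho(f)=\max_i\max\{\mathcal R_0(f,i)-a_i,\ \mathcal R_\rho(f,i)-b_i\}.$$
With $a_i=1$ and $b_i=0$, this is the worst-class robust error. We seek the smallest *radius factor* $\Gamma$ for which a learner can guarantee
$$W_\epsilon(f)\le\inf_{h\in\mathcal H}W_{\Gamma\epsilon}(h)+\delta.\tag{1}$$

Throughout, $\delta\in(0,1/2)$ and
$$t=C_1\frac{\kappa\log(k/\delta)}{\delta},\qquad \tau=c_1\frac{\delta^4}{\log^2(2k)},\tag{2}$$
where $c_1$ is a small absolute constant and $C_1$ is a sufficiently large one. The data are *spread* if $\mu_i(B)\le\tau$ for every class $i$ and every ball $B$ of radius $t\epsilon$.

### 3.1 Replacing a Mixture by One Classifier

**Theorem 1.** *Fix any norm.*

*(a) Suppose that the data are spread. Given a mixture $\pi$ and $\operatorname{poly}(d,k,1/\delta,\log D)$ samples, one can construct a deterministic classifier $f$ such that, with probability at least $0.9$,*
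$$|\mathcal R_\rho(f,i)-\mathcal R_\rho(\pi,i)|\le\delta\qquad\text{for all }i\in[k],\ \rho\in\{0,\epsilon\}.$$

*(b) For $d\ge d_0(\delta)$, there is a two-class problem with the following properties. Every ball of radius $c\kappa\epsilon/\log(1/\delta)$ has mass at most $1/d$ under each class. Some mixture has standard and robust errors $1/2$ on both classes. Every deterministic classifier has worst-class robust error at least $1-\delta$.*

Part (a) is proved in Appendix A.2 and part (b) in Appendix A.3. The main step builds a *router*. This is a partition whose cells have small mass under every class, and for which most attack balls lie inside one cell. The router does not depend on $\pi$.

Theorem 1 gives a condition under which the game behind FRL can be trusted. The objective and constraints of FRL are linear in the class-wise errors. By the minimax theorem, the value of the ordinary Lagrangian game is the optimum over the closed convex hull of the error vectors of $\mathcal H$. Suppose that this value is finite and the data are spread. Then a deterministic classifier, generally outside $\mathcal H$, attains the value and meets the constraints up to $O(\delta)$.

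### 3.2 A Barrier for Reweight and Remargin

Theorem 1(b) compares a classifier with a mixture. The next result is stronger in a different way: a good deterministic model belongs to $\mathcal H$, but the learner cannot match it.

**Theorem 2.** *In both statements, the learner has unlimited computation.*

*(a) Let $m\ge1$, $\alpha\in(0,1/2]$ and $d\ge d_0(m,\delta)$, and fix any norm. Put $\Gamma=c\kappa/(m\log(1/\delta))$. For every learner of cost at most $d^m$, there are a two-class problem with $D=d$, a class with $\log|\mathcal H|\le C(m\log d/\delta)^2$, and an exact oracle for it, such that*
$$\min_{h\in\mathcal H}\max_i\mathcal R_{\Gamma\epsilon}(h,i)\le(1+\delta)\alpha,$$
*while with probability at least $0.9$ the learner's output satisfies*
$$\max_i\mathcal R_\epsilon(f,i)\ge(2-\delta)\alpha.$$

*(b) Let the norm be $\ell_p$, let $\delta\le1/20$, and let $d\ge d_0(\delta)$. For every learner of cost at most $e^{\sqrt d/40}$, there is a two-class problem with $D=d$ and $\log|\mathcal H|\le Cd/\delta^2$ on which the following holds. With probability at least $0.9$, guarantee (1) for the worst-class robust error fails for every $\Gamma\le c\kappa/\delta$.*

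The proof is in Appendix A.3. We hide many well-separated points in a concentrated measure and give them to both classes. A fair model assigns half of them to each class. The learner sees few of these points, so concentration defeats any classifier it builds without that model. The fair model is also slightly worse on average than a family of unfair models, so the oracle never returns it.

The fair model abstains away from the hidden points. Remark 1 removes abstention when all query margins are positive, and extends the barrier to the boundary terms used in FRL.

## 4 Routed Fair Robust Learning

### 4.1 Reweight and Route

On spread data, it is enough to keep the models produced by reweighting and deploy them on different cells.

**Algorithm 1 (Reweight and Route).**

1. Draw a training sample. Give equal weights to the $2k$ pairs $(i,\rho)$ with $\rho\in\{0,\epsilon\}$.
2. Repeat $O(\delta^{-2}\log k)$ times:
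   - Call the oracle on the weighted sum of empirical class-wise errors, and store the model.
   - Multiply each weight by $\exp(c\delta v)$, where $v$ is the corresponding empirical error minus its target.
3. Build the router from fresh samples.
4. Assign an independent, uniformly chosen stored model to each cell. Output the classifier that uses each model on its cell.

**Corollary 1.** *On spread data, Algorithm 1 uses $\operatorname{poly}(d,V,k,1/\delta,\log D)$ samples and $O(\delta^{-2}\log k)$ oracle calls. With probability at least $0.9$, it achieves $W_\epsilon(f)\le\inf_\pi W_\epsilon(\pi)+\delta$, where $\pi$ ranges over mixtures of $\mathcal H$. In particular, (1) holds with $\Gamma=1$.*

### 4.2 Arbitrary Class Distributions

A heavy ball cannot be split safely, but a benchmark evaluated at a larger radius cannot split it either. Either the benchmark is constant on the ball, or it has no robustly correct point there. We can therefore enumerate its possible behavior on a few heavy balls and route the remaining data.

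**Theorem 3.** *For every norm and all class distributions supported in $B(0,D\epsilon)$, one learner achieves (1) with probability at least $0.9$ and radius factor*
$$\Gamma=C\,\frac{\kappa\log(k/\delta)}{\delta}.$$
*It uses $\operatorname{poly}(d,V,k,1/\delta,\log D)$ samples and $2^{\operatorname{poly}(k/\delta)}$ oracle calls. Each call has at most two items per sample.*

Theorem 3 and Corollary 1 are proved in Appendix A.4. Combining Theorem 3 with Theorem 2(a), applied with $\alpha=1/2$ and accuracy $1/10$, gives the threshold.

**Corollary 2.** *Take two classes, a fixed $\delta\le1/4$, and any sequence of norms with $d\to\infty$. Guarantee (1) is achievable at cost $\operatorname{poly}(d,V,\log D)$ with $\Gamma=O(\kappa)$. It is not achievable at such cost with $\Gamma=o(\kappa)$.*

For $\ell_p$ norms, Theorem 2(b) shows that the dependence on $\delta$ is also optimal, up to the logarithm. For a general norm, our router may take exponential time to build. For $\ell_p$ norms it does not.

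**Proposition 2.** *For $\ell_p$ norms, Theorem 1(a) and Corollary 1 hold with polynomial running time outside the oracle. Theorem 3 holds with an additional factor $2^{\operatorname{poly}(k/\delta)}$. Real arithmetic and norm evaluations are counted at unit cost.*

The proof is in Appendix A.5.

## 5 Related Work

**Robust fairness.** FRL builds on the reductions approach of Agarwal et al. (2018). Later methods use online class reweighting (Li and Liu, 2023; Pethick et al., 2023) or class-dependent margins (Wei et al., 2023). The closest general guarantee we know for a deterministic predictor is the factor 2 of Ahmadi et al. (2023), obtained for finite perturbation sets from an ordinary ERM oracle. Our oracle is stronger. Our results identify when the factor can be reduced to 1 and when it cannot.

**Removing randomness.** Dvoretzky et al. (1951) eliminate randomization for atomless distributions. Cotter et al. (2019) derandomize classifiers by hashing, and Wu et al. (2022) use locality-sensitive hashing to preserve similarity between pairs of inputs. Larsen et al. (2024) study hardness and rounding for multi-distribution learning without attacks. Separate treatment of heavy points appears there and in Blanc (2026). Lange et al. (2026) replace a mixture by a partition of the domain as a step in learning robust classifiers. The idea of using different models on different cells is therefore not ours. Our contribution is the optimal scale for every norm, the learner for arbitrary distributions, and the matching oracle barrier.

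**Partitions and concentration.** The alternative between a sparse cut and a dense ball comes from near-neighbor search. Indyk (2001) used it for $\ell_\infty$. Andoni et al. (2018) combined it with multiplicative weights for general norms, and our router adapts their method. Their partitions rarely separate a given close pair, which allows approximation $O(\log d)$ in every norm. We must keep an entire attack ball together, and this can require $\sqrt d$. The random priorities in Lemma 5 follow Calinescu et al. (2005). The constant $\kappa$ is related to Gromov's (1999) observable diameter. Concentration is a known source of adversarial examples (Mahloujifar et al., 2019), and our black-box model is in the spirit of Hazan and Koren (2016).

## 6 Conclusion

With an exact training oracle, average robustness requires one call. Matching class-wise targets with a deterministic classifier at polynomial cost requires, in the worst case, a radius factor $\Theta(\kappa)$ for fixed accuracy and two classes. This is $\Theta(\log d)$ for $\ell_\infty$ and $\Theta(\sqrt d)$ for $\ell_2$, and no factor is needed on spread data.

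The barrier concerns black-box access and does not rule out methods that exploit a particular architecture. We have not optimized constants or tested routing on neural networks. For arbitrary data, our number of oracle calls is exponential in a polynomial of $k/\delta$.

## A Appendix

We rescale the data so that $\epsilon=1$.

We use the following Hedge bound (Freund and Schapire, 1997). For adaptively chosen vectors $g_s\in[-1,1]^n$, exponential weights with rate $c\gamma$ produce distributions $p_s$ such that
$$\max_j\frac1T\sum_{s=1}^Tg_s(j)\le\frac1T\sum_{s=1}^T\langle p_s,g_s\rangle+\gamma\qquad\text{when }T\ge C\gamma^{-2}\log(2n).\tag{3}$$

### A.1 Proof of Proposition 1

Every measure on a set of diameter $\ln2$ is concentrated. The uniform measure on a segment of that length gives $\kappa\ge(\ln2)/4$.

**Upper bounds.** A *frame* consists of linear functionals $\psi_1,\dots,\psi_M$ of dual norm at most 1, probability weights $\beta_j$, and numbers $q\ge1$ and $\Lambda$, such that
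$$\|x\|\le\Lambda\Big(\sum_j\beta_j|\psi_j(x)|^q\Big)^{1/q}\qquad\text{for all }x.$$

**Lemma 1.** *Let $X\sim\lambda$. Suppose that there are numbers $m_j$ and $s>0$ with $\Pr(|\psi_j(X)-m_j|>u)\le3e^{-u/s}$ for all $j$ and all $u\ge0$. Then some ball of radius $18q\Lambda s$, centered in the support of $\lambda$, has mass at least $2/3$.*

*Proof.* Integrating the tail gives $\mathbb E|\psi_j(X)-m_j|^q\le(3qs)^q$. For an independent copy $X'$, the frame inequality then gives $\mathbb E\|X-X'\|^q\le(6q\Lambda s)^q$. Fix a value of $X'$ for which the same bound holds, and apply Markov's inequality. ∎

A concentrated measure satisfies the hypothesis with $s=1$ and medians $m_j$. Hence $\kappa\le18q\Lambda$. The following frames give the upper bounds.

- *Any norm.* John's theorem (John, 1948) provides a Euclidean norm $|\cdot|\ge\|\cdot\|$, vectors $v_j$ of Euclidean and dual norm 1, and probability weights with $d\sum_j\beta_j v_j\otimes v_j=I$. This is a frame with $q=2$ and $\Lambda=\sqrt d$.
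- *$\ell_p$ with $p>2$.* Take the coordinates with equal weights, $q=\min(p,\max(2,\ln d))$ and $\Lambda=d^{1/q}$.
- *$\ell_p$ with $p\le2$.* Take the rows of a Hadamard matrix of order $M\in[d,2d)$, restrict them to $d$ columns, and multiply by $d^{1/p-1}$. The average of $\psi_j(x)^2$ is $d^{2/p-2}\|x\|_2^2$. Since $\|x\|_p\le d^{1/p-1/2}\|x\|_2$, we may take $q=2$ and $\Lambda=\sqrt d$.

**Lower bounds.** Call $\lambda$ *strongly concentrated* if $\lambda(A^u)\ge1-\frac12e^{-u}$ whenever $\lambda(A)\ge1/2$.

**Lemma 2.** *Let $d\ge8$.*

*(a) Every norm has a strongly concentrated measure under which all balls of radius $(\ln d)/15$ have mass at most $e^{-\sqrt d/2}$.*

*(b) The $\ell_p$ norm has one under which all balls of radius $c\kappa_p$ have mass at most $e^{-\sqrt d/8}$.*

*Proof.* Let $X$ have independent coordinates $\xi_j$ with density $\frac12e^{-|x|}$ in an orthonormal basis, and let $\nu$ be its law. Bobkov and Houdré (1997) show that the Euclidean boundary measure of any set $A$ under $\nu$ is at least $\min(\nu(A),1-\nu(A))/(2\sqrt6)$. Integrating this inequality shows that $X/5$ is strongly concentrated for the Euclidean norm. It is then strongly concentrated for every smaller norm.

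(a) Use John's Euclidean structure and the selection argument of Dvoretzky and Rogers (1950). For a subspace $E$, the $\beta$-average of $|\operatorname{Proj}_{E^\perp}v_j|^2$ is $1-\dim(E)/d$. We can therefore select and renumber $v_1,\dots,v_{\lceil d/2\rceil}$, and choose an orthonormal basis $(e_j)$, so that
$$v_j\in\operatorname{span}(e_1,\dots,e_j),\qquad\langle v_j,e_j\rangle\ge1/\sqrt2.$$
Define $X$ in this basis and let $\rho=(\ln d)/3$. Given $\xi_1,\dots,\xi_{j-1}$, the event $|\langle v_j,X-z\rangle|\le\rho$ has probability at most $1-e^{-\sqrt2\rho}\le1-d^{-1/2}$. All these events hold when $\|X-z\|\le\rho$. So $\Pr(\|X-z\|\le\rho)\le e^{-\sqrt d/2}$, and we take the law of $X/5$.

(b) Use the standard basis and put $q=\min(p,\ln d)$. The independent events $|\xi_j-z_j|>q/2$ each have probability at least $e^{-q/2}\ge d^{-1/2}$. By Chernoff's bound, at least $de^{-q/2}/2$ of them occur, except with probability $e^{-\sqrt d/8}$. In that case $\|X-z\|_p>qd^{1/p}/7$. Take the law of $X/5$ if $p>2$, and that of $d^{1/2-1/p}X/5$ if $p\le2$. ∎

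Lemma 2 gives the lower bounds of Proposition 1 for large $d$. The bound $\kappa\ge(\ln2)/4$ covers the remaining dimensions. ∎

### A.2 Proof of Theorem 1(a)

#### A.2.1 One Cut

**Lemma 3.** *Let $\lambda$ be a finitely supported probability measure and let $\eta\in(0,1]$. There is a 1-Lipschitz function $\varphi$ such that $A=\{\varphi\le-4\}$ has positive mass,*
$$\lambda\{-4<\varphi\le4\}\le\eta\lambda(A),$$
*and one of the following holds:*

*(i) $\lambda(A)\le1/2$;*

*(ii) $\varphi=\|\cdot-z\|-\rho$ for some $z$ and some $\rho\le C\kappa/\eta$.*

*Proof.* Suppose that a nonempty $A\subseteq\operatorname{supp}\lambda$ satisfies $\lambda(A)\le1/2$ and $\lambda(A^8)\le(1+\eta)\lambda(A)$. Then take $\varphi=\operatorname{dist}(\cdot,A)-4$.

Suppose that there is no such set. Let $\lambda(E)\ge1/2$ and put $A_j=\operatorname{supp}\lambda\setminus E^{8j}$. Every support point within distance 8 of $A_j$ lies in $A_{j-1}$, so $\lambda(A_j)\le\frac12(1+\eta)^{-j}$. Therefore
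$$1-\lambda(E^u)\le(1+\eta)^{-u/8}\le e^{-\eta u/16}.$$
The image of $\lambda$ under $x\mapsto\eta x/16$ is thus concentrated. Hence some ball $B(z,\rho_0)$ with $\rho_0=32\kappa/\eta$ has mass at least $1/2$.

Since $(1+\eta)^{\lceil1/\eta\rceil}\ge2$, some integer $0\le j<\lceil1/\eta\rceil$ satisfies
$$\lambda(B(z,\rho_0+8j+8))\le(1+\eta)\,\lambda(B(z,\rho_0+8j)).$$
Take $\rho=\rho_0+8j+4$. ∎

#### A.2.2 One Tree

We use finite binary decision trees whose inner nodes carry 1-Lipschitz functions $\varphi$. A point goes left when $\varphi\le0$. We identify each leaf with the set of points that reach it.

The *clearance* of $x$ is the minimum of $|\varphi(x)|$ along its path, and it is $\infty$ if the path is empty. If $\|x-x'\|$ is smaller than the clearance of $x$, then $x'$ reaches the same leaf. Its clearance is then smaller by at most $\|x-x'\|$.

**Lemma 4.** *Let $\lambda$ be a finitely supported probability measure and let $\gamma,\theta\in(0,1/2)$. There are a tree and a set of kept support points with the following properties. The kept points have total mass at least $1-\gamma$ and clearance at least 4. Every leaf either contains kept mass at most $\theta$ or lies in a ball of radius $C\kappa\log(1/\theta)/\gamma$.*

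*Proof.* Put $\eta=\gamma/\lceil\log_2(1/\theta)\rceil$, and start with all support points at the root. A node whose surviving points have mass at most $\theta$ becomes a leaf.

At any other node, apply Lemma 3 to $\lambda$ conditioned on the surviving points. Discard those with $-4<\varphi\le4$ and pass the others to the children. In case (ii), make the left child a leaf. Every child that is processed further has fewer points than its parent, so the construction ends.

Charge the mass discarded at a node proportionally to the points passed left. The rate is at most $\eta$. After each charge, the point either reaches a leaf or enters a node with at most half of the previous surviving mass. So a point is charged at most $\lceil\log_2(1/\theta)\rceil$ times, and the total discarded mass is at most $\gamma$. ∎

#### A.2.3 The Router

In the rest of A.2, and in A.4 and A.5, let $\gamma=\delta/12$.

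**Lemma 5.** *Let $G$ be a given Borel set, and let $\nu_i$ be the restriction of $\mu_i$ to $G$. Suppose that $\nu_i(B)\le\tau$ for every $i$ and every ball $B$ of radius $t$. From $\operatorname{poly}(d,k,1/\delta,\log D)$ samples, one can construct a finite Borel partition $P_0,P_1,\dots$ of $\mathbb R^d$ with the following property.*

*Call $x$ safe if $B(x,1)\subseteq P_a$ for some $a\ge1$. With probability at least $0.99$, for every $i$,*
$$\nu_i(P_a)\le3\tau\quad(a\ge1),\qquad\nu_i\{x:x\text{ is not safe}\}\le6\gamma.$$

*Proof.* **Step 1: many trees.** Let $Z$ be a 1-net of $B(0,D)$ with $|Z|\le(3D)^d$. Run Hedge on $Z$ for $T=\lceil C\gamma^{-2}\log(2|Z|)\rceil$ rounds.

In each round, apply Lemma 4 to the current distribution $\lambda$ with $\theta=\gamma\tau/k$. By (2), the radius in that lemma is at most $t$. Use fresh samples to estimate $\nu_i(L)$ within $\tau/2$ for all leaves $L$ and all $i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, applied to the leaf index, $O(\tau^{-2}\log(kT))$ samples per class and round make all estimates accurate with probability $0.999$.

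Call a leaf *light* if all its estimates are at most $2\tau$. A light leaf has mass at most $3\tau$ under every $\nu_i$. Every other leaf has mass greater than $\tau$ under some $\nu_i$. There are at most $k/\tau$ such leaves, and none of them lies in a ball of radius $t$.

Say that the tree *serves* a point if the point is in a light leaf and has clearance at least 4. By Lemma 4, the unserved points have $\lambda$-mass at most $\gamma+\theta k/\tau=2\gamma$. Give Hedge the indicator of being unserved as its payoff. By (3), every point of $Z$ is served by at least a fraction $1-3\gamma$ of the trees.

Say that a tree *covers* a point if the point is in a light leaf and has clearance at least 3. A tree that serves $z$ covers all of $B(z,1)$. In particular, for each $i$,
$$\frac1T\sum_{s=1}^T\nu_i\{x:\text{tree }s\text{ does not cover }x\}\le4\gamma.\tag{4}$$

**Step 2: few trees.** Choose $T_0=\lceil C\gamma^{-2}\log(2k)\rceil$ of the trees independently and uniformly, treating repetitions as distinct. Let $u(x)$ be the fraction of the chosen trees that do not cover $x$. By (4) and Hoeffding's inequality, with probability $0.999$ we have $\int u\,d\nu_i\le5\gamma$ for every $i$.

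**Step 3: one partition.** The *core* of a light leaf is the set of its points with clearance greater than 1. Give the cores of the chosen trees independent uniform priorities. The cells $P_a$ with $a\ge1$ are the cores, each with all cores of higher priority removed. Let $P_0$ be the remainder. Each cell with $a\ge1$ lies in a light leaf, which proves the first bound.

If the core of a leaf $L$ meets $B(x,1)$, then $x\in L$. So at most $T_0$ cores meet this ball. Every tree that covers $x$ supplies a core that contains the whole ball. Call $x$ *good* if some core meets $B(x,1)$ and the one of highest priority contains it. A good point is safe, and $x$ is good with probability at least $1-u(x)$.

Let $X_i$ be the $\nu_i$-mass of the points that are not good. Then $\mathbb EX_i\le5\gamma$. Changing the priority of $L$ changes $X_i$ by at most $\nu_i(L)$, and $\sum_L\nu_i(L)^2\le3\tau T_0$. McDiarmid's inequality gives
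$$\Pr(X_i>6\gamma)\le\exp\Big(-\frac{2\gamma^2}{3\tau T_0}\Big)\le\frac{0.001}k,$$
provided that $c_1$ is small enough. ∎

*Proof of Theorem 1(a).* Apply Lemma 5 with $G=\mathbb R^d$. Draw models $h_a\sim\pi$ independently, and set $f=h_a$ on $P_a$.

At a safe point $x\in P_a$, we have $\ell_\rho(f;x,i)=\ell_\rho(h_a;x,i)$ for $\rho\in\{0,1\}$. The contributions of the safe parts of different cells to $\mathcal R_\rho(f,i)$ are therefore independent. The squares of their ranges sum to at most $3\tau$. By Hoeffding's inequality, their sum is within $\gamma$ of its mean, except with probability $2e^{-2\gamma^2/(3\tau)}\le0.001/k$.

That mean is the contribution of the safe points to $\mathcal R_\rho(\pi,i)$. The other points have mass at most $6\gamma$. Hence, with probability at least $0.98$, all $2k$ errors of $f$ and $\pi$ differ by at most $7\gamma\le\delta$. ∎

### A.3 Proofs of Theorem 2 and Theorem 1(b)

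**Lemma 6.** *Let $\gamma\in(0,1/10]$, $\alpha\in(0,1/2]$ and $D\ge2\Gamma>0$, and let $Q\ge C/\gamma$ be an integer. Suppose that a probability measure $\lambda$ and a number $\omega\in[1/2,1]$ satisfy:*

1. *Every ball of radius $2\Gamma$ has mass at most $Q^{-5}$.*
2. *If $\lambda(A)\ge1/2$, then $\lambda(A^{1/2})\ge\omega$.*
3. *$\lambda(B(0,D))\ge1-Q^{-3}$.*

*For every learner of cost at most $Q$, there are a two-class problem in $B(0,D)$, a class with $\log|\mathcal H|\le C\gamma^{-2}\log^2Q$, and an exact oracle, such that*
$$\min_{h\in\mathcal H}\max_i\mathcal R_\Gamma(h,i)\le(1+2\gamma)\alpha,\qquad\Pr\Big(\max_i\mathcal R_1(f,i)\ge2\alpha(\omega-2\gamma)\Big)\ge0.9.$$

*Proof.* **The random instance.** Let $N=Q^2$ and $L=\lceil4\gamma^{-2}\ln Q\rceil$. Fix two opposite points $o_1,o_2$ of norm $2\Gamma$. Draw $z_1,\dots,z_N\sim\lambda$ independently, and set
$$\mu_y=(1-2\alpha)\,\delta_{o_y}+\frac{2\alpha}N\sum_{j=1}^N\delta_{z_j},\qquad y\in\{1,2\},$$
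where $\delta_x$ is the point mass at $x$. Write $B_j=B(z_j,\Gamma)$, and call $B(o_1,\Gamma)$ and $B(o_2,\Gamma)$ the *anchor balls*. Except with probability $O(1/Q)$, all $N+2$ balls are disjoint and all their centers lie in $B(0,D)$. When this fails, define the objects below arbitrarily.

Independently draw labels $\sigma_j$, equal to $\bot$ with probability $\gamma$ and to each of 1 and 2 with probability $(1-\gamma)/2$. Every model in $\mathcal H$ equals $y$ on $B(o_y,\Gamma)$. The class consists of the following models.

- The *planted model* $h^*$ equals $\sigma_j$ on $B_j$ and $\bot$ on the remaining points.
- A *decoy* specifies labels in $\{1,2\}$ on at most $L$ of the balls $B_j$, and one background label in $\{1,2\}$ on the remaining points.

There are at most $2(2N+1)^L$ decoys. By Hoeffding's inequality, $\mathcal R_\Gamma(h^*,y)\le(1+2\gamma)\alpha$ for both $y$, except with probability $2e^{-\gamma^2N/2}$.

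The oracle breaks ties by preferring decoys, then fewer specified balls, and then the lexicographically first description by centers and labels.

**A simulated run.** Give the learner $Q$ samples from each class in advance. Call $z_j$ and $B_j$ *seen* if $z_j$ was sampled. Consider the run in which each query is answered by the best decoy that specifies only seen balls, with the same tie-breaking.

Condition on the sampled indices, the seen centers and the learner's randomness. All queries and the output $f$ of the simulated run are now fixed. The unseen centers and all labels $\sigma_j$ remain independent, with their original laws. Except with probability $QN\cdot Q^{-5}$, no item has its point in an unseen ball. We show that, with high probability, the true oracle gives the same answers.

Define the *gain* of a model on a query as the total weight of the items on which it has zero loss. We use one geometric fact: a ball contained in a finite union of disjoint closed balls is contained in one of them, because it is connected.

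*Unseen balls do not help a decoy.* Suppose that a decoy wins an item. If the item's label is the background label, the item is still won after all unseen balls are reset to the background. Otherwise the item's ball lies in one specified ball or anchor ball. That ball contains the item's point, so it is not unseen, and the reset does not affect it. By the tie-breaking rule, the preferred decoy therefore specifies only seen balls.

*The planted model does not beat that decoy.* Fix a query. The model $h^*$ can win only items whose balls lie in an anchor ball or a seen ball. On items inside anchor balls, all models agree. For a seen $j$, let $g_j(y)$ be the total weight of the items with label $y$ whose balls lie in $B_j$. Put $g_j(\bot)=0$ and $M_j=\max_y g_j(y)$.

If at most $L$ of the numbers $M_j$ are positive, a decoy attains all of them and is at least as good as $h^*$. Otherwise, let $J$ index the $L$ largest, and put
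$$M=\min_{j\in J}M_j>0,\qquad S=\sum_{j\notin J}\big(g_j(1)+g_j(2)\big),$$
where sums run over seen indices. Choose the best label on each ball of $J$ and the better background. On items inside seen balls, this decoy gains at least $\sum_{j\in J}M_j+S/2$. So the advantage of $h^*$ over it is at most
$$\Delta=-M\,\big|\{j\in J:\sigma_j=\bot\}\big|+\sum_{j\notin J}g_j(\sigma_j)-\frac S2.$$

For $j\notin J$, the variables $g_j(\sigma_j)$ lie in $[0,M]$, and their means sum to $(1-\gamma)S/2$. For any $Y\in[0,1]$ we have $\mathbb Ee^{\gamma Y}\le\exp((e^\gamma-1)\mathbb EY)$. Also $(e^\gamma-1)(1-\gamma)\le\gamma$. By independence,
$$\mathbb Ee^{\gamma\Delta/M}\le(1-\gamma+\gamma e^{-\gamma})^L\exp\Big(\big[(e^\gamma-1)(1-\gamma)-\gamma\big]\frac S{2M}\Big)\le e^{-\gamma^2L/2}\le Q^{-2}.$$
Thus $\Pr(\Delta>0)\le Q^{-2}$. There are at most $Q$ nonempty queries. By a union bound and induction over the queries, the true and simulated runs coincide, except with probability $O(1/Q)$.

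**The output is unfair.** For the output of the simulated run, some $y\in\{1,2\}$ has $\lambda\{f\ne y\}\ge1/2$. The set $\{f\ne y\}^{1/2}$ has mass at least $\omega$, and $\ell_1(f;x,y)=1$ on it. At least $N-2Q\ge(1-\gamma)N$ centers are unseen. By Hoeffding's inequality, at least $(\omega-2\gamma)N$ of them fall in this set, except with probability $e^{-\gamma^2N}$. This gives $\mathcal R_1(f,y)\ge2\alpha(\omega-2\gamma)$.

For $Q\ge C/\gamma$, all the exceptional probabilities sum to less than $0.1$. Averaging over the random instance gives one fixed instance with the stated properties. ∎

*Proof of Theorem 2(a).* We first find a concentrated measure under which all balls of radius $c\kappa/m$ have mass at most $d^{-6m}$.

By the definition of $\kappa$, some concentrated measure gives mass less than $1/2$ to every ball of radius $\kappa/2$. Applying concentration to the complement of $B(z,\kappa/2)$ shows that $B(z,\kappa/4)$ has mass at most $e^{-\kappa/4}$. This suffices if $\kappa\ge24m\ln d$. Otherwise use Lemma 2(a), whose radius is then at least $\kappa/(360m)$.

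Put $Q=\lceil d^m\rceil$ and $\gamma=\delta/6$. Translate the measure so that $B(0,2\kappa)$ has mass at least $1/2$. Then $B(0,2\kappa+3\ln Q)$ has mass at least $1-Q^{-3}$. Now scale the measure by $1/(2\ln(1/\gamma))$. For large $d$, Lemma 6 applies with $\omega=1-\gamma$, $D=d$ and the stated $\Gamma$. Its two bounds give the theorem. ∎

*Proof of Theorem 2(b).* Take the measure of Lemma 2(b), translate it in the same way, and scale it by $1/(40\delta)$. Apply Lemma 6 with $Q=\lfloor e^{\sqrt d/40}\rfloor$, $\gamma=\delta$, $\alpha=1/2$, $D=d$, $\Gamma=c\kappa/\delta$ and
$$\omega=1-\tfrac12e^{-20\delta}\ge\tfrac12+5\delta.$$
The benchmark error is at most $1/2+\delta$, and the learner's error is at least $1/2+3\delta$. Decreasing $\Gamma$ can only decrease the benchmark error. ∎

*Proof of Theorem 1(b).* Take the scaled measure from the proof of Theorem 2(a) with $m=1$. Condition it on $B(0,d)$, which changes every probability by at most $d^{-3}$, and use it for both classes. The bound on balls follows. The even mixture of the two constant classifiers has errors $1/2$. By property 2 of Lemma 6, every deterministic classifier has robust error at least $1-\gamma-d^{-3}\ge1-\delta$ on one class. ∎

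**Remark 1.** Theorem 2 also holds in two variants of the model.

- Queries may contain nonnegatively weighted boundary items, which are won when the model takes a single label in $\{1,2\}$ throughout the item's ball. Count such an item in both $g_j(1)$ and $g_j(2)$. The rest of the proof is unchanged.
- If all query margins are positive, abstention is unnecessary. Replace $\bot$ by the label $1+\mathbf 1\{x_1\in\mathbb Q\}$. This is constant on no open set, so $h^*$ wins exactly the same items.

### A.4 Proofs of Theorem 3 and Corollary 1

Recall that $\gamma=\delta/12$. Put $\Gamma=8t+2$, and fix $h^*\in\mathcal H$ whose value $W_\Gamma(h^*)$ is within $\gamma$ of the infimum.

**Step 1: locate the heavy balls.** Draw $\lceil C\tau^{-1}\log(k/\tau)\rceil$ samples from each class, and call all these points $z_1,\dots,z_n$. Define
$$K_j=B(z_j,4t),\qquad U_j=B(z_j,4t+1),\qquad G=\mathbb R^d\setminus\bigcup_jK_j.$$

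For each $i$, fix in advance a maximal disjoint family of balls of radius $t$ with $\mu_i$-mass greater than $\tau$. It has at most $1/\tau$ members. With probability $0.99$, each member of each family contains some $z_j$. Any ball of radius $t$ and $\mu_i$-mass greater than $\tau$ meets a member, so it lies in some $K_j$. Hence $G$ satisfies the hypothesis of Lemma 5.

Order $\mathbb R^d$ lexicographically. Removing the points $z_j$ leaves at most $n+1$ order intervals. Order intervals have VC dimension 2. By the VC net theorem, with probability $0.99$ each of these intervals has mass at most $\tau$ under every $\mu_i$.

**Step 2: guess the benchmark there.** A *guess* gives each $j$ a label $y_j\in[k]\cup\{\bot\}$ and marks $j$ as *rigid* or *free*. It prescribes the label $y_j$ at $z_j$, and on all of $U_j$ if $j$ is rigid. Discard guesses whose prescriptions conflict. Let $O$ be the set on which a label is prescribed. There are at most $(2k+2)^n$ guesses.

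For each guess, define two losses. Let $L_0(h;x,i)$ be the standard loss of $h$ after the prescribed labels are imposed on $O$. Define $L_1(h;x,i)$ by the first rule that applies.

1. It is 1 if $x\in U_j$ for a free $j$, or if $B(x,1)$ contains a point whose prescribed label differs from $i$.
2. It is 0 if $x\in K_j$ for a rigid $j$.
3. Otherwise it is $\ell_1(h;x,i)$.

The *true guess* sets $y_j=h^*(z_j)$ and marks $j$ rigid exactly when $h^*$ is constant on $U_j$. Its prescriptions agree with $h^*$. If $j$ is free and $x\in U_j$, then $B(x,\Gamma)\supseteq U_j$, so $\ell_\Gamma(h^*;x,i)=1$. For the true guess we therefore have
$$L_0(h^*;x,i)=\ell_0(h^*;x,i),\qquad L_1(h^*;x,i)\le\ell_\Gamma(h^*;x,i).\tag{5}$$

**Step 3: reweight.** For a fixed guess and fixed $x,i,\rho$, the function $h\mapsto L_\rho(h;x,i)$ is either constant or equal to $\ell_\rho(h;x,i)$. So the oracle can minimize nonnegative weighted sums of these losses, and each loss class has VC dimension at most $V$.

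Draw $C\gamma^{-2}(V+n\log(2k+2))$ fresh samples per class. With probability $0.99$, every empirical mean of $L_\rho(h;\cdot,i)$ is within $\gamma$ of its population mean, for all guesses and all $h,i,\rho$.

For each guess, run Hedge on the $2k$ pairs $(i,\rho)$. The payoff is the empirical loss minus its target, and the oracle supplies a best response in each round. By (3), the uniform mixture of the responses has largest empirical violation at most $\gamma$ above that of any model or mixture.

Select the guess and mixture $\pi$ with the smallest empirical violation. By (5) and the two sampling errors, the largest population violation of $\pi$, measured with the selected losses, is at most $W_\Gamma(h^*)+3\gamma$.

**Step 4: route.** Apply Lemma 5 to $G$. Assign an independent draw from $\pi$ to each set $P_a\cap G$ and to each set $I\setminus G$, where $I$ is an order interval from Step 1. Let $h_x$ be the model assigned to the set containing $x$. At the points $z_j$ neither loss depends on the model, so $h_x$ may be chosen arbitrarily there.

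Define $f$ by the prescribed labels on $O$, and by $f(x)=h_x(x)$ elsewhere. Then $\ell_0(f;x,i)=L_0(h_x;x,i)$. We claim that
$$\ell_1(f;x,i)\le L_1(h_x;x,i)$$
unless $x$ is an unsafe point of $G$.

- Under rule 1 there is nothing to prove.
- Under rule 2, $B(x,1)\subseteq U_j\subseteq O$, and every prescribed label in this ball is $i$.
- Under rule 3, $x\in G$ and $B(x,1)$ avoids every free $K_j$. Every rigid $K_j$ lies in $O$, so $B(x,1)\setminus O\subseteq G$. If $x$ is safe, then $f$ agrees with the single model $h_x$ on $B(x,1)\setminus O$, and it equals $i$ on $B(x,1)\cap O$.

This proves the claim. The unsafe points of $G$ have mass at most $6\gamma$. On the remaining points, each independent draw affects the losses $L_\rho(h_x;x,i)$ on mass at most $3\tau$. As in the proof of Theorem 1(a), Hoeffding's inequality gives, with probability $0.99$,
$$\mathcal R_\rho(f,i)\le\mathbb E_{h\sim\pi}\int L_\rho(h;x,i)\,d\mu_i(x)+7\gamma\qquad(i\in[k],\ \rho\in\{0,1\}).$$
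Thus $W_1(f)\le\inf_hW_\Gamma(h)+11\gamma$. The failure probabilities sum to less than $0.1$. Since $n=\operatorname{poly}(k/\delta)$, the sample and oracle bounds follow. This proves Theorem 3. ∎

For Corollary 1, run Step 3 once with the original losses $\ell_0$ and $\ell_1$. The resulting mixture is within $3\gamma$ of the best mixture. Routing it as in the proof of Theorem 1(a) adds at most $7\gamma$. ∎

### A.5 Proof of Proposition 2

Only the search for a cut in Lemma 3 and the net in Lemma 5 are inefficient. Use the $\ell_p$ frame from A.1. It has $M\le2d$, and $q\Lambda\le C\kappa$ by Proposition 1.

**Efficient cuts.** Try every $\psi\in\{\pm\psi_j\}$ and every value $b$ that $\psi$ takes on the support of $\lambda$. If
$$\frac1{8M}\le\lambda\{\psi\le b\}\le\frac12,\qquad\lambda\{\psi\le b+8\}\le(1+\eta)\,\lambda\{\psi\le b\},$$
use $\varphi=\psi-b-4$.

Suppose that no pair works. Then no real $b$ works either, because we can lower $b$ to the nearest support value. Call a support point $x$ *extreme* if $\lambda\{\psi\le\psi(x)\}<1/(8M)$ for one of the $2M$ functionals. The extreme points have total mass at most $1/4$.

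Choose medians $m_\psi$ with $m_{-\psi}=-m_\psi$, and let $u>0$. If $\{\psi\le m_\psi-u\}$ contains a nonextreme point, its mass is at least $1/(8M)$. While the threshold is below the median, each increase of it by 8 multiplies the mass by more than $1+\eta$. So the initial mass is at most $(1+\eta)^{-u/8}\le e^{-\eta u/16}$.

Hence $\lambda$, conditioned on the nonextreme points, satisfies Lemma 1 with $s=16/\eta$. Some ball of radius $C\kappa/\eta$ centered at a support point therefore has $\lambda$-mass at least $\frac34\cdot\frac23=\frac12$. Find it by trying all centers, and finish as in Lemma 3.

Every cut now passes at least a fraction $1/(8M)$ of the surviving mass to the left. In Lemma 4, each child that is not a leaf thus has at most a fraction $1-1/(8M)$ of its parent's mass. Each level has at most $1/\theta$ inner nodes. So the tree has $O(M\theta^{-1}\log(1/\theta))$ nodes, regardless of the size of the support.

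**Replacing the net.** In Step 1 of Lemma 5, let $Z$ consist of $n'$ samples from each class. As before, every point of $Z$ is served by at least a fraction $1-3\gamma$ of the trees. It remains to prove (4).

Each test has the form $\pm\psi_j-b$ with $|b|\le D+4$, or the form $\|\cdot-z\|-b$ with $z\in B(0,D)$ and $0\le b\le t$. For the analysis only, round $z$ and $b$ to fixed $1/4$-nets. This changes each test by at most $1/2$. The logarithm of the number of rounded trees, including the marking of light leaves, is $\operatorname{poly}(d,k,1/\delta,\log D)$.

For each rounded tree, consider the event that a point reaches a marked leaf with clearance at least $7/2$. For polynomial $n'$, with probability $0.999$, the empirical and true probabilities of all these events differ by at most $\gamma$ in every class. A point served by a tree satisfies the event for its rounded tree. A point that satisfies this event is covered by the original tree. This proves (4).

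All remaining steps take polynomial time, apart from the enumeration of guesses in Theorem 3. ∎
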